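# A First-Moment Proof of Strong Posterior Consistency in the Presence of Informative Missingness

Claude

*Autonomous unpublished manuscript*

## Abstract

When longitudinal responses are informatively missing, a prior for the observed data can be obtained by marginalizing a working prior for the complete data. Linero (2017) showed that, under regularity conditions on the working prior, the resulting posterior is strongly consistent. We give a short, self-contained proof under the standard Kullback–Leibler support, sieve and $L_1$ entropy conditions, which is how we read the conditions that Linero defers to a supplement. The proof factors the likelihood ratio through the normalized maximum of two densities and bounds the mean of each factor. It uses no tests, concentration inequalities, minimax theorem, Hellinger affinities or martingales. Consistency for the complete data follows when the identifying restriction is correct and continuous.

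**Keywords.** Bayesian nonparametrics; identifying restrictions; metric entropy; posterior consistency; working prior.

## 1 Introduction

In studies with non-ignorable missingness, the data identify only the distribution of what is observed. Linero (2017) therefore specifies a working prior $\Pi^*$ on complete-data densities, keeps the prior $\Pi_{\rm obs}$ that it induces on observed-data densities, and adds an identifying restriction. The main theoretical result of that paper, Theorem 2.5, says that $\Pi_{\rm obs}$ is strongly consistent under conditions imposed on $\Pi^*$. Theorems 2.6 and 2.7 there take this conclusion as their hypothesis.

The difficult part of such a result is to bound the likelihood ratio integrated over densities far from the truth. There are two established methods. The first, due to Schwartz (1965) and developed for $L_1$ entropy by Ghosal et al. (1999), constructs tests with exponentially small errors; Kleijn & Zhao (2017) give a minimax version. The second, due to Walker (2004), bounds the square root of the integrated ratio through successive predictive densities. The shortest treatments of the second method that we know are those of Choi & Ramamoorthi (2008) and Xing & Ranneby (2008). More direct bounds are available if one assumes bracketing entropy (Barron et al., 1999) or control of the maximized likelihood (Walker & Hjort, 2001).

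This paper contributes a direct bound that needs only metric entropy. Let $f_0$ be the true density, and let $f$ lie in a small ball whose center $g$ is far from $f_0$. We write

$$\frac{f}{f_0}=\frac{m}{f_0}\cdot\frac{f}{m},\qquad m\propto\max(f_0,g).$$

Under $f_0$, the first factor has mean at most one and is the same throughout the ball. The second has mean uniformly below one. Independence then controls the product of each factor over the sample, and this is all the numerator of the posterior requires. The denominator is handled by the classical argument, which we include.

One qualification concerns the hypotheses. Linero's conditions A1–A3 are described in the main text as typical of the literature, but are listed in a supplement that was not available to us. We therefore cannot compare our hypotheses or our proof with that supplement word for word. We state our conditions explicitly and check that they follow from each of the usual entropy and summability conditions.

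Section 2 gives the framework and the results. Section 3 states the two lemmas and compares the argument with earlier ones. Section 4 is a discussion. All proofs are in the supplementary material at the end of the paper.

## 2 The general framework

### 2.1 Definitions and notation

The complete data $X_i=(Y_i,R_i)\in\mathbb R^J\times\{0,1\}^J$ are independent with density $p_0$ relative to Lebesgue measure times counting measure. The observation $O_i$ consists of $R_i$ and those $Y_{ij}$ for which $R_{ij}=1$. Expectations and almost-sure statements refer to $p_0$.

Let $\mathcal P$ be the set of complete-data densities, with the Borel $\sigma$-field of the $L_1$ norm. As usual, we take versions for which $(p,x)\mapsto p(x)$ is measurable. Write

$$K_\eta(p_0)=\Big\{p:\int p_0\log(p_0/p)<\eta\Big\}.$$

If $X_i\sim p$, then $O_i$ has density $f_p=\int p\,dy_{\rm mis}$, the integral being over the unobserved coordinates. We put $f_0=f_{p_0}$. The triangle inequality for integrals gives

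$$\|f_p-f_{p'}\|_1\le\|p-p'\|_1. \tag{1}$$

We use $\vee$ and $\wedge$ for maximum and minimum, and set $z_+=z\vee0$.

### 2.2 The working prior

Let $\Pi^*$ be a prior on $\mathcal P$ and let $\Pi_{\rm obs}$ be its image under $p\mapsto f_p$. Bayes' formula reads

$$\Pi_{\rm obs}(B\mid O_1,\dots,O_n)=\frac{L_n(\{p:f_p\in B\})}{L_n(\mathcal P)},\qquad L_n(A)=\int_A\prod_{i=1}^n\frac{f_p}{f_0}(O_i)\,\Pi^*(dp). \tag{2}$$

By Tonelli's theorem, $E\,L_n(A)\le\Pi^*(A)$. Our conditions involve only $\Pi^*$ and $p_0$.

**C1.** For every $\eta>0$, $\Pi^*(K_\eta(p_0))>0$.

In addition, for every $\delta>0$ there are $c>0$ and Borel sets $\mathcal P_n\subset\mathcal P$ such that the following hold for all large $n$.

**C2.** $\Pi^*(\mathcal P\setminus\mathcal P_n)\le e^{-cn}$.

**C3.** $\mathcal P_n$ is covered by at most $e^{n\delta}$ closed $L_1$ balls of radius $\delta$ with centers in $\mathcal P$.

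Ghosal et al. (1999) assume C1 and, for every $\epsilon>0$, a sieve whose complement has mass at most $c_1e^{-nc_2}$ and whose log covering number at some radius below $\epsilon/4$ is at most $n\beta$, where $\beta<\epsilon^2/8$. Taking $\epsilon$ small and $c<c_2$ gives C2–C3. Centers outside $\mathcal P$ can be moved into it by doubling the radius. Hellinger and bracketing versions are included, since small Hellinger balls and small brackets have small $L_1$ diameter. Summability conditions are included as well.

**Proposition 2.1.** *Fix $\alpha\in(0,1)$. Suppose that for every $\delta>0$ there is $c>0$ such that, for all large $n$, there are countably many Borel sets $B_{nk}$ of $L_1$ diameter at most $\delta$ with*

$$\Pi^*\Big(\mathcal P\setminus\bigcup_kB_{nk}\Big)\le e^{-cn},\qquad \sum_k\Pi^*(B_{nk})^\alpha\le e^{n\delta}.$$

*Then C2–C3 hold.*

Walker's (2004) condition is the case of $\alpha=1/2$ and a fixed cover, for which the implication is in Choi & Ramamoorthi (2008, Theorem 4.4). The proposition serves only to compare hypotheses and is not used below.

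### 2.3 Posterior consistency

The prior $\Pi_{\rm obs}$ is *strongly consistent* at $f_0$ if, for every $\epsilon>0$, the posterior probability of $\{f:\|f-f_0\|_1\ge\epsilon\}$ tends to zero almost surely. The main result is Linero's Theorem 2.5, with the hypotheses read as above.

**Theorem 2.2.** *Under C1–C3, $\Pi_{\rm obs}$ is strongly consistent at $f_0$. More precisely, for every $\epsilon>0$ there is $\gamma>0$ such that, almost surely,*

$$\Pi_{\rm obs}(f:\|f-f_0\|_1\ge\epsilon\mid O_1,\dots,O_n)=O(e^{-\gamma n}).$$

No assumption is made on the missingness mechanism, and the densities need not be bounded or have a common support.

### 2.4 Identifying restrictions

For completeness we also derive the consequences given as Theorems 2.6 and 2.7 by Linero (2017). An identifying restriction is a measurable map $h$ that assigns to each observed-data density a compatible element of $\mathcal P$.

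**Corollary 2.3.** *Suppose that $\Pi_{\rm obs}$ is strongly consistent at $f_0$, that $h(f_0)=p_0$, and that $h$ is $L_1$-continuous at $f_0$. Then, for every $\epsilon>0$, almost surely,*

$$\Pi_{\rm obs}(f:\|h(f)-p_0\|_1\ge\epsilon\mid O_1,\dots,O_n)\to0.$$

*Hence the posterior of $\int\psi\,h(f)$ is consistent at $\int\psi\,p_0$ for every bounded measurable $\psi$.*

The transform observed data restriction, $T$-OD, determines only marginal distributions. Fix $j$. For a pattern $r$ with $r_j=0$, let $r_j^*$ be $r$ with its $j$th entry set to one. Write $x$ for the responses observed under $r$ and $y$ for the $j$th response. Let $a_r(x)$ and $b_r(x,y)$ be the restrictions of $f$ to the patterns $r$ and $r_j^*$, and put $\bar b_r=\int b_r\,dy$. Let $\kappa_r(y\mid x)=b_r/\bar b_r$, replaced by a fixed density where this ratio is undefined. Quantities computed from $f_0$ carry the subscript $0$.

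Given measurable maps $T_r(y;x)$, the $T$-OD law of $Y_j$ is

$$q_j(f)(B)=\sum_{r:r_j=0}\iint\Big[1_B(y)\,b_r(x,y)+1_B\{T_r(y;x)\}\,a_r(x)\kappa_r(y\mid x)\Big]\,dy\,dx. \tag{3}$$

For measures, $\|\cdot\|_1$ denotes the total variation norm, which is the $L_1$ norm when densities exist.

**Corollary 2.4.** *Suppose that $\Pi_{\rm obs}$ is strongly consistent at $f_0$, and that $a_{0r}=0$ almost everywhere on $\{\bar b_{0r}=0\}$ for each $r$ with $r_j=0$. Suppose also that $T$-OD holds, so that $q_j(f_0)$ is the true law $p_{0j}$ of $Y_j$. Then, for every $\epsilon>0$, almost surely,*

$$\Pi_{\rm obs}(f:\|q_j(f)-p_{0j}\|_1\ge\epsilon\mid O_1,\dots,O_n)\to0.$$

The condition on $a_{0r}$ follows from Linero's positivity and common-support assumptions, with the support of a density understood as the set where it is positive.

## 3 The normalized maximum

### 3.1 Two lemmas

The first lemma replaces the construction of tests.

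**Lemma 3.1.** *Let $f$ and $g$ be observed-data densities. Put $t=\tfrac12\|g-f_0\|_1$ and $m=(f_0\vee g)/(1+t)$. Then*

$$E\,\frac{m}{f_0}(O_1)\le1,\qquad E\,\frac{f}{m}(O_1)\le1-t^2+\|f-g\|_1.$$

The second is the denominator bound of Schwartz (1965), combined with the fact that coarsening preserves Kullback–Leibler support (Linero, 2017, Theorem 2.3). We prove it directly.

**Lemma 3.2.** *Under C1, for every $\eta>0$, $e^{n\eta}L_n(\mathcal P)\to\infty$ almost surely.*

### 3.2 Comparison with earlier arguments

The testing proof, the square-root proof and ours all use a cover of the sieve, the mean bound on its complement, and a bound like Lemma 3.2. They differ in how they pass from one observation to $n$.

The testing proof chooses a separating event for each ball and bounds two error probabilities by Hoeffding's inequality. It then combines the tests, splits the posterior according to their outcome, and changes measure on the acceptance region.

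The square-root proof has to bound the Hellinger affinity between a product density and a *mixture* of product densities. This affinity does not factor. One therefore introduces predictive densities, uses convexity to keep them in the ball, converts $L_1$ separation to Hellinger separation, and inducts on $n$ (Choi & Ramamoorthi, 2008, Lemma 3.6 and Theorem 3.8; Xing & Ranneby, 2008, Corollary 4).

In our proof no square root or test stands between the expectation and the prior integral. The two can be exchanged, and the passage to $n$ observations is the product rule for independent variables. The one estimate needed is the pointwise inequality (4) below.

The ingredients have precedents. The identity $(a\vee b)(a\wedge b)=ab$ underlies Le Cam's inequality between affinity and total variation (Tsybakov, 2009, Lemma 2.3). The ratio $f_0/m$ is a rescaled clipped likelihood ratio. Clipping goes back to Huber (1965), and Saha & Ramdas (2026) use it to construct e-variables for total variation balls. Averaging a candidate density with the truth is familiar from maximum likelihood theory (van de Geer, 1993). Walker & Hjort (2001) also split the numerator into two factors, one of which is a power of the maximized likelihood ratio. Our contribution is the factorization (5) together with Lemma 3.1, which we have not found in earlier work.

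## 4 Discussion

Under C1–C3, strong consistency follows from one pointwise inequality, the strong law of large numbers, and the theorems of Fubini–Tonelli and Fatou. The missingness enters only through (1) and one expectation in the proof of Lemma 3.2. The same proof therefore applies with no coarsening, where it gives the consistency theorem of Ghosal et al. (1999).

To exclude densities at distance $\epsilon$, we use balls of radius of order $\epsilon^2$, whereas tests allow radius of order $\epsilon$. Nothing is lost for consistency, because the hypotheses hold at every scale. The difference would matter for sharp contraction rates, about which we make no claim.

## Supplementary Material

### S.1 Proof of the main theorem

**Proof of Lemma 3.1.** We have $\int f_0\vee g=1+t$ and $\int f_0\wedge g=1-t$. Thus $m$ is a density, which gives the first bound. On $\{f_0>0\}$,

$$\frac{f_0f}{f_0\vee g}=f_0\wedge g+\frac{f_0}{f_0\vee g}\,(f-g)\le f_0\wedge g+(f-g)_+. \tag{4}$$

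Integrating, and using $t\le1$,

$$E\,\frac fm(O_1)\le(1+t)\big(1-t+\tfrac12\|f-g\|_1\big)\le1-t^2+\|f-g\|_1.\qquad\square$$

**Proof of Lemma 3.2.** Fix $p\in K_\eta(p_0)$ and put $u=(p/p_0)(X_1)$ and $v=(f_p/f_0)(O_1)$. Both are positive and finite almost surely, since $p$ dominates $p_0$. Changing measure from $p_0$ to $p$, under which $O_1$ has density $f_p$, gives

$$E(u/v)\le\int_{\{f_p>0\}}\frac{f_0}{f_p}\,f_p\le1.$$

Since $\log u+1-u/v\le\log v\le v$, the variable $\log v$ is integrable and $E\log v\ge E\log u>-\eta$. By the strong law,

$$e^{n\eta}\prod_{i=1}^n\frac{f_p}{f_0}(O_i)\to\infty\quad\text{almost surely.}$$

By Fubini's theorem, for almost every data sequence this holds for $\Pi^*$-almost every $p\in K_\eta(p_0)$. That set has positive prior mass, so Fatou's lemma gives the result. $\square$

**Proof of Theorem 2.2.** We may assume $\epsilon\le2$. Put $A=\{p:\|f_p-f_0\|_1\ge\epsilon\}$, and take $c$ and $\mathcal P_n$ from C2–C3 with $\delta=\epsilon^2/48$.

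For large $n$, partition $A\cap\mathcal P_n$ into at most $e^{n\delta}$ nonempty Borel sets $A_k$, each contained in one of the covering balls. Let $g_k$ be the observed-data density of the center of that ball, and define $t_k$ and $m_k$ from $g_k$ as in Lemma 3.1. For $p\in A_k$, (1) gives $\|f_p-g_k\|_1\le\delta$. Hence $t_k\ge(\epsilon-\delta)/2\ge\epsilon/4$, so $t_k^2\ge3\delta$, and Lemma 3.1 gives

$$E\,\frac{m_k}{f_0}(O_1)\le1,\qquad E\,\frac{f_p}{m_k}(O_1)\le1-2\delta\quad(p\in A_k).$$

On $A_k$, write $f_p/f_0=(m_k/f_0)(f_p/m_k)$. A sum of products of nonnegative terms is at most the product of the sums, so

$$L_n(A\cap\mathcal P_n)\le\underbrace{\Bigg\{\sum_k\prod_{i=1}^n\frac{m_k}{f_0}(O_i)\Bigg\}}_{U_n}\;\underbrace{\Bigg\{\sum_k\int_{A_k}\prod_{i=1}^n\frac{f_p}{m_k}(O_i)\,\Pi^*(dp)\Bigg\}}_{V_n}. \tag{5}$$

Tonelli's theorem, the independence of the $O_i$, and C2 give

$$E\,U_n\le e^{n\delta},\qquad E\,V_n\le e^{-2n\delta},\qquad E\,L_n(\mathcal P\setminus\mathcal P_n)\le e^{-cn}.$$

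If $Z_n\ge0$ and $E\,Z_n\le z_n$ with $z_n>0$, then $\sum_nZ_n/(n^2z_n)$ has finite mean, so $Z_n=O(n^2z_n)$ almost surely. Applying this to each of the three sequences separately, we obtain

$$L_n(A)\le U_nV_n+L_n(\mathcal P\setminus\mathcal P_n)=O\big(n^4e^{-n\delta}+n^2e^{-cn}\big)\quad\text{almost surely.}$$

Put $\gamma=(\delta\wedge c)/3$. By Lemma 3.2, almost surely $L_n(\mathcal P)\ge e^{-\gamma n}$ for all large $n$. Therefore $L_n(A)/L_n(\mathcal P)=O(e^{-\gamma n})$, which by (2) is the assertion. $\square$

### S.2 Proofs of the remaining statements

**Proof of Proposition 2.1.** Given $\delta$, apply the hypothesis with $\delta'=(1-\alpha)\delta/2$. Make the sets $B_{nk}$ disjoint, which preserves their union and increases neither diameters nor masses. Let $\mathcal P_n$ be the union of those with mass at least $e^{-n\delta}$. There are at most $e^{n\delta}$ of them, so C3 holds. The others have total mass at most

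$$e^{-n\delta(1-\alpha)}\sum_k\Pi^*(B_{nk})^\alpha\le e^{-n\delta'}.$$

Thus $\Pi^*(\mathcal P\setminus\mathcal P_n)\le e^{-cn}+e^{-n\delta'}$, which gives C2 with a smaller constant. $\square$

**Proof of Corollary 2.3.** By continuity, the set $\{f:\|h(f)-p_0\|_1\ge\epsilon\}$ is disjoint from some $L_1$ ball about $f_0$, so its posterior probability tends to zero. The last assertion follows from $|\int\psi\,\{h(f)-p_0\}|\le\|\psi\|_\infty\|h(f)-p_0\|_1$. $\square$

**Proof of Corollary 2.4.** As above, it suffices to show that $q_j$ is continuous at $f_0$. Fix $r$ and omit it from the notation. Almost everywhere $b=\bar b\kappa$ and $b_0=\bar b_0\kappa_0$, so

$$\bar b_0|\kappa-\kappa_0|\le|\bar b_0-\bar b|\,\kappa+|b-b_0|.$$

The right side has integral at most $2\|b-b_0\|_1$. For $M>0$ we have $a_0\le M\bar b_0+(a_0-M\bar b_0)_+$, and hence

$$\begin{aligned}\|a\kappa-a_0\kappa_0\|_1&\le\|a-a_0\|_1+\iint a_0|\kappa-\kappa_0|\\&\le\|a-a_0\|_1+2M\|b-b_0\|_1+2\int(a_0-M\bar b_0)_+.\end{aligned}$$

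Measurable maps do not increase total variation, and every pattern appears exactly once among the pairs $(r,r_j^*)$ in (3). Summing over $r$ gives

$$\|q_j(f)-q_j(f_0)\|_1\le(1+2M)\|f-f_0\|_1+2\sum_{r:r_j=0}\int(a_{0r}-M\bar b_{0r})_+.$$

Let $f\to f_0$ and then $M\to\infty$. The last sum tends to zero by dominated convergence, because $a_{0r}$ vanishes almost everywhere on $\{\bar b_{0r}=0\}$. $\square$
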